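\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\pr}{\textnormal{pr}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Consistency for Logistic Regression Augmented Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When nodal covariates help to tell a community from the background of a network, they can enter a blockmodel pseudo-likelihood through a logistic regression. Zhao, Pan and Du showed that one expectation-maximization step of this method is consistent, uniformly over a class of initial labels, whenever the expected degree diverges. We give a short and elementary proof of their theorem. One inequality for the logistic loss bounds the fitted slope and intercept together. One application of Markov's inequality then bounds the probability that a given set of nodes is entirely misclassified, and a union bound finishes the proof. No integral approximation, variance calculation or external concentration lemma is needed. The resulting bound holds at every sample size, permits data-dependent initial parameter estimates, and passes to undirected networks without a coupling.
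\end{abstract}

\section{Introduction}

Community detection seeks to recover groups of nodes from the links of a network, and is commonly studied under the stochastic blockmodel \citep{Holland83}. In some networks only part of the nodes are of interest. A gene network, for instance, contains both disease-related pathways and a large background. \citet{ZPD} used a logistic regression on nodal covariates to separate the two, and fitted the model by extending the pseudo-likelihood algorithm of \citet{AAA}.

This note concerns their main result, Theorem 5.1 of \citet{ZPD}. It states that one step of the algorithm misclassifies a vanishing fraction of the nodes, simultaneously for an exponentially large class of initial labels. There are two difficulties. The logistic fit changes with the initial labels and could overwhelm the evidence in the links. In addition, the expected degree may diverge arbitrarily slowly, so the error probability of a single node is far too large to sum over all initial labels. The original proof meets the first difficulty with an asymptotic analysis of the logistic score equations. For the second it combines Bernstein's inequality with an argument from the supplement of \citet{AAA}. We know of no other proof of the theorem.

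We replace both parts. For the logistic fit we work with the loss itself. Cutting the ordered nodes at one point exhibits a fixed fraction of them on which the linear predictor has the wrong sign, and these nodes force the loss to grow linearly with the coefficients. For the links we add up the classification inequalities over a candidate set of misclassified nodes. The sum is a linear form in independent Bernoulli variables, whose exponential moment is an explicit product. Sections \ref{sec:method} and \ref{sec:alg} describe the model and the estimator, Section \ref{sec:asym} states the results, and Appendices \ref{app:lemma} and \ref{app:thm} contain the whole proof.

Several ingredients come from earlier work. Identifying the expected classification score with a difference of Kullback--Leibler divergences, in the limit of large initial estimates, is a step of the proof of \citet{ZPD}, who follow \citet{AAA}. The link between overlap of the classes and existence of the logistic estimate goes back to \citet{Silvapulle81} and \citet{AA84}. Bounding that estimate by comparing its loss with the loss at zero is the method of \citet[Proposition 2.1]{FGM}; what we add is the lower bound on the loss for the present class of labels. The exponential moment method is that of \citet{Chernoff52}. Union bounds over $4^n$ pairs of binary vectors are standard for random graphs, as in the cut norm estimate of \citet[Lemma 4.1]{GV}. We apply such a bound directly to the classification rule, so that no matrix norm has to be estimated.

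More recent papers obtain sharper conclusions for related procedures without covariates. \citet{Wang20} prove exact recovery for a profile-pseudo likelihood update from a fixed initial labeling, with degrees of at least logarithmic order. \citet{LWY} prove a uniform one-step bound for variational expectation-maximization near the true labels, using cut norm and trimmed operator norm estimates. These results do not cover the theorem considered here, where the initial labels may be far from the truth and also determine a logistic fit.

\section{Methods}\label{sec:method}

We keep the setting and notation of \citet[Section 5]{ZPD}. There are $n$ nodes with nonrandom labels $c_i\in\{1,2\}$, and node $i$ has covariate $x_i=i/n$. Class $k$ has $n_k=n\pi_k>0$ members. The network is directed: all entries of the adjacency matrix $A$ are independent, with
\[
A_{ij}\sim \textnormal{Bernoulli}(P_{c_ic_j}),\qquad
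P=\frac{b}{n}\begin{pmatrix}\rho_1&1\\1&\rho_2\end{pmatrix}.
\]
The ratios $\rho_1,\rho_2>0$ are constants, and $b>0$ may depend on $n$. Throughout, $k'=3-k$ denotes the class other than $k$.

\section{Estimating Procedures}\label{sec:alg}

The estimator takes as input initial labels $\V{e}\in\{1,2\}^n$ and positive initial estimates $\hat b,\hat\rho_1,\hat\rho_2$. It is computed in three steps.

\begin{enumerate}
\item Regress $1(e_i=1)$ on $x_i$. That is, with $\eta_i=\beta_0+\beta_1x_i$, let $\hat{\V{\beta}}$ minimize the negative log-likelihood
\begin{equation}\label{loss}
L(\V{\beta})=\sum_{i:\,e_i=1}\log\{1+\exp(-\eta_i)\}+\sum_{i:\,e_i=2}\log\{1+\exp(\eta_i)\}.
\end{equation}
The fitted probabilities $\hat\pi_{i1}$ and $\hat\pi_{i2}=1-\hat\pi_{i1}$ satisfy $\log(\hat\pi_{i1}/\hat\pi_{i2})=\hat\beta_0+\hat\beta_1x_i$.

\item Let $\hat P$ be $P$ with $\hat b,\hat\rho_1,\hat\rho_2$ in place of $b,\rho_1,\rho_2$, and let $R$ be the confusion matrix, $R_{la}=n^{-1}\sum_j1(e_j=l,c_j=a)$. Rescale each row of $[nR\hat P]^T$ to sum to one, and call the result $\hat\Theta=[\hat\theta_{kl}]$.

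\item With block sums $b_{il}=\sum_jA_{ij}1(e_j=l)$, set
\begin{equation}\label{rule}
\hat c_i(\V{e})=\argmax_{k\in\{1,2\}}\Big(\log\hat\pi_{ik}+\sum_{l=1}^2b_{il}\log\hat\theta_{kl}\Big)\qquad(i=1,\dots,n),
\end{equation}
breaking ties arbitrarily.
\end{enumerate}

\section{Asymptotic Properties}\label{sec:asym}

Accuracy is measured by
\[
M_n(\V{e})=\min_{\phi}\frac1n\sum_{i=1}^n1\{\hat c_i(\V{e})\ne\phi(c_i)\},
\]
where $\phi$ runs over the two permutations of $\{1,2\}$. Write $\hat n_k=\sum_i1(e_i=k)$. The initial labels range over the intersection of the classes
\begin{align*}
\mathcal E&=\Big\{\V{e}:\ \sum_{i=1}^n1(e_i=k,c_i=k)=\gamma_kn_k,\ k=1,2\Big\},\\
\mathcal F&=\Big\{\V{e}:\ \sum_{i=\hat n_2+1}^n1(e_i=1)\le\tilde\gamma_1\hat n_1,\quad\sum_{i=1}^{\hat n_1}1(e_i=1)\le\tilde\gamma_2\hat n_1\Big\}.
\end{align*}
The first fixes the overlap with the truth, and the second keeps the covariate from separating the initial labels. The vector $\omega=(\pi_1,\rho_1,\rho_2,\gamma_1,\gamma_2,\tilde\gamma_1,\tilde\gamma_2)$ is held fixed; Proposition \ref{prop} below lets it vary with $n$.

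For $\V{e}\in\mathcal E$, let $q_{kl}$ be the fraction of class $k$ that has initial label $l$. Thus
\[
[q_{kl}]=\begin{pmatrix}\gamma_1&1-\gamma_1\\1-\gamma_2&\gamma_2\end{pmatrix},\qquad R_{lk}=\pi_kq_{kl}.
\]
Let $D_k=\sum_lq_{kl}\log(q_{kl}/q_{k'l})$. In terms of Bernoulli divergences, $D_1=D(\gamma_1\|1-\gamma_2)$ and $D_2=D(1-\gamma_2\|\gamma_1)$. With $\tau=\pi_2/\pi_1$, the regularity condition of \citet[Appendix C]{ZPD} is
\begin{equation}\label{reg}
\frac{\tau}{\rho_1}(1+\delta)\le\frac{D_1}{D_2}\le(1-\delta)\rho_2\tau\quad\text{for some }\delta\in(0,1).
\end{equation}
This requires $D_1/D_2$ to be a well-defined positive number, which happens exactly when $0<\gamma_1,\gamma_2<1$ and $\gamma_1+\gamma_2\ne1$. Clearing denominators, \eqref{reg} is equivalent to
\begin{equation}\label{reg2}
0<\gamma_k<1\quad\text{and}\quad\rho_k\pi_kD_k>\pi_{k'}D_{k'}\qquad(k=1,2).
\end{equation}

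\begin{thm}[Main result]\label{main}
Assume \eqref{reg} and $0<\tilde\gamma_1,\tilde\gamma_2<1$. There are positive constants $\rho_*,\kappa,C$, depending only on $\omega$, such that for all $n$, $b$ and $\epsilon>0$,
\begin{equation}\label{bound}
\pr\Big[\sup_{\hat\rho_1,\hat\rho_2\ge\rho_*}\ \sup_{\V{e}\in\mathcal E\cap\mathcal F}M_n(\V{e})>\epsilon\Big]\le4^n\exp\{-\epsilon n(\kappa b-C)\}.
\end{equation}
In particular, if $\hat\rho_1,\hat\rho_2\ge\rho_*$ and $b\to\infty$, then for every $\epsilon>0$,
\[
\pr\Big[\sup_{\V{e}\in\mathcal E\cap\mathcal F}M_n(\V{e})>\epsilon\Big]\to0\quad\text{as }n\to\infty.
\]
\end{thm}

The last assertion is Theorem 5.1 of \citet{ZPD}, whose further assumption $\gamma_1,\gamma_2\ne1/2$ is not needed. Since the suprema in \eqref{bound} are inside the probability and $\hat b$ cancels from $\hat\Theta$, the initial values may depend on $A$. The proof is in Appendix \ref{app:thm}. It uses the covariate only through the following explicit form of their Lemma 5.1, which we prove in Appendix \ref{app:lemma}.

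\begin{lemma}\label{lem}
Under the assumptions of Theorem \ref{main}, let
\[
\alpha=\{1-\max(\tilde\gamma_1,\tilde\gamma_2)\}\{\pi_1\gamma_1+\pi_2(1-\gamma_2)\},\qquad M=2/\alpha^2.
\]
For every $n$ and every $\V{e}\in\mathcal E\cap\mathcal F$, the estimate $\hat{\V{\beta}}$ exists and $|\log(\hat\pi_{i1}/\hat\pi_{i2})|<M$ for all $i$.
\end{lemma}

Two extensions follow from the same argument and are proved in Appendix \ref{app:prop}.

\begin{prop}\label{prop}
\textnormal{(a)} The constants in Theorem \ref{main} can be chosen uniformly over any compact set of vectors $\omega$ satisfying its assumptions. \textnormal{(b)} Theorem \ref{main} also holds for the undirected model, in which $A$ is symmetric with zero diagonal and the entries $A_{ij}\sim\textnormal{Bernoulli}(P_{c_ic_j})$, $i<j$, are independent.
\end{prop}

Part (a) allows for the rounding of $n\pi_k$ and $\gamma_kn_k$ to integers. It also covers class proportions that vary arbitrarily with $n$ subject to \eqref{reg}, with $\delta$ and the other parameters fixed, because $\tau$ then stays in a compact subset of $(0,\infty)$.

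\section{Discussion}

Both halves of the proof save work by bounding a sum directly. The lower bound on the logistic loss holds for every $\V{\beta}$, so we never need to locate the solution of the score equations. This removes the Riemann approximations, the closed-form bounds on the intercept, and the two limits in the slope used in the original lemma. Summing the classification scores over a set of nodes produces an exponent of order $nb$ at once, against which the crude count $4^n$ is negligible. This removes Bernstein's inequality with its variance estimate, the implicitly defined error thresholds, and the appeal to \citet{AAA} for uniformity. The two classes are also handled together.

The scope remains that of the original theorem: two classes, one equally spaced covariate, and a single update whose matrix $\hat\Theta$ is built from the true confusion matrix. We make no claim about the fully iterated algorithm or about the robust variant of \citet{ZPD}.

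\appendix

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

Fix $\V{e}\in\mathcal E\cap\mathcal F$, so that $\hat n_1=n\{\pi_1\gamma_1+\pi_2(1-\gamma_2)\}$. We show that every $\V{\beta}$ satisfies
\begin{equation}\label{coercive}
L(\V{\beta})\ge\frac{\alpha^2n}{2}\max_i|\eta_i|.
\end{equation}

Let $H$ consist of the last $\hat n_1$ nodes if $\beta_1\ge0$, and of the first $\hat n_1$ nodes otherwise. By the definition of $\mathcal F$, the number $r$ of nodes in $H$ with $e_i=2$ is at least $\alpha n>0$. Since $|H|=\hat n_1$, exactly $r$ nodes outside $H$ have $e_i=1$. Let $x_*$ be the midpoint of the two adjacent covariate values at which $H$ meets its complement, and put $h=\beta_0+\beta_1x_*$. Then
\[
\eta_i=h+|\beta_1|\,|x_i-x_*|\quad(i\in H),\qquad-\eta_i=-h+|\beta_1|\,|x_i-x_*|\quad(i\notin H).
\]

All terms of \eqref{loss} are positive. If $h\ge0$, keep only the $r$ terms with $i\in H$ and $e_i=2$. If $h<0$, keep only the $r$ terms with $i\notin H$ and $e_i=1$. Because $\log\{1+\exp(u)\}\ge u$, each retained term is at least $|h|+|\beta_1|\,|x_i-x_*|$. The retained nodes lie on one side of $x_*$, so their distances from it are distinct odd multiples of $1/(2n)$ and add up to at least $r^2/(2n)$. As $r\le n$,
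\[
L(\V{\beta})\ge r|h|+\frac{r^2}{2n}|\beta_1|\ge\frac{r^2}{2n}(|h|+|\beta_1|).
\]
This gives \eqref{coercive}, since $r\ge\alpha n$ and $|\eta_i|\le|h|+|\beta_1|$.

We have $n\ge2r\ge2$, so $\max_i|\eta_i|$ is a norm of $\V{\beta}$, and \eqref{coercive} shows that the continuous function $L$ attains its minimum. Finally $L(\hat{\V{\beta}})\le L(\V{0})=n\log2<n$, and \eqref{coercive} yields $\max_i|\hat\beta_0+\hat\beta_1x_i|<2/\alpha^2$. \qed

\section{Proof of Theorem \ref{main}}\label{app:thm}

We first choose the constants. Put $\mu_{kl}=\rho_k\pi_kq_{kl}+\pi_{k'}q_{k'l}$. For every $\V{e}\in\mathcal E$, the identity $R_{lk}=\pi_kq_{kl}$ gives
\begin{equation}\label{means}
\sum_{j:\,e_j=l}P_{kc_j}=b\mu_{kl},\qquad
\hat\theta_{kl}=\frac{\hat\rho_k\pi_kq_{kl}+\pi_{k'}q_{k'l}}{\hat\rho_k\pi_k+\pi_{k'}}.
\end{equation}
By \eqref{reg2},
\[
\sum_l\mu_{kl}\log(q_{k'l}/q_{kl})=-\rho_k\pi_kD_k+\pi_{k'}D_{k'}<0\qquad(k=1,2).
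\]
Fix numbers $v_{kl}>\log(q_{k'l}/q_{kl})$ for which $\sum_l\mu_{kl}v_{kl}<0$ still holds for both $k$. Since $\hat\theta_{kl}\to q_{kl}$ as $\hat\rho_k\to\infty$, there is $\rho_*$ such that
\begin{equation}\label{weights}
\log(\hat\theta_{k'l}/\hat\theta_{kl})<v_{kl}\quad\text{for all }k,l\text{ whenever }\hat\rho_1,\hat\rho_2\ge\rho_*.
\end{equation}
There are also $t,\kappa>0$ such that
\begin{equation}\label{drift}
\sum_l\mu_{kl}\{\exp(tv_{kl})-1\}<-\kappa\qquad(k=1,2),
\end{equation}
because the left side vanishes at $t=0$ and has negative derivative there. Set $C=tM$. These choices depend only on $\omega$. We may assume $\kappa b>C$, as \eqref{bound} is trivial otherwise.

For $\V{e}\in\mathcal E\cap\mathcal F$ and a set $S$ of nodes, define
\[
Z(\V{e},S)=\sum_{i\in S}\sum_{j=1}^nA_{ij}v_{c_ie_j}.
\]
Suppose that $\hat\rho_1,\hat\rho_2\ge\rho_*$ and that a node $i$ of class $k$ receives the label $k'$. Using in turn \eqref{weights} with $b_{il}\ge0$, the rule \eqref{rule}, and Lemma \ref{lem},
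\[
\sum_jA_{ij}v_{ke_j}=\sum_lb_{il}v_{kl}\ge\sum_lb_{il}\log\frac{\hat\theta_{k'l}}{\hat\theta_{kl}}\ge\log\frac{\hat\pi_{ik}}{\hat\pi_{ik'}}\ge-M.
\]
Now sum over $S=\{i:\hat c_i(\V{e})\ne c_i\}$, which has at least $nM_n(\V{e})$ elements. It follows that, on the event in \eqref{bound}, some pair $(\V{e},S)$ with $|S|>\epsilon n$ satisfies $Z(\V{e},S)\ge-M|S|$.

For a fixed pair $(\V{e},S)$, independence, the inequality $1+u\le\exp(u)$, \eqref{means} and \eqref{drift} give
\begin{align}
E\exp\{tZ(\V{e},S)\}&=\prod_{i\in S}\prod_{j=1}^n\big[1+P_{c_ic_j}\{\exp(tv_{c_ie_j})-1\}\big]\nonumber\\
&\le\exp\Big[b\sum_{i\in S}\sum_l\mu_{c_il}\{\exp(tv_{c_il})-1\}\Big]\le\exp(-\kappa b|S|).\label{mgf}
\end{align}
By Markov's inequality,
\[
\pr\{Z(\V{e},S)\ge-M|S|\}\le\exp\{-|S|(\kappa b-C)\}.
\]
Adding over the at most $4^n$ pairs with $|S|>\epsilon n$ proves \eqref{bound}. If $b\to\infty$, then eventually $\epsilon(\kappa b-C)\ge\log8$, and the right side of \eqref{bound} is at most $2^{-n}$. \qed

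\section{Proof of Proposition \ref{prop}}\label{app:prop}

(a) Choose $v_{kl},t,\kappa$ at a point $\omega_0$ as in Appendix \ref{app:thm}. The quantities $\mu_{kl}$ and $M$ are continuous in $\omega$, and $\hat\theta_{kl}$ is jointly continuous in $(\omega,1/\hat\rho_k)$ at $(\omega_0,0)$, where it equals $q_{kl}$. Hence there are a number $\rho_*$ and a neighborhood of $\omega_0$ on which the strict inequalities \eqref{weights} and \eqref{drift} hold and $M$ is bounded. One set of constants therefore serves the whole neighborhood. Cover the compact set by finitely many such neighborhoods, and take the smallest $\kappa$ and the largest $\rho_*$ and $C$.

(b) Independence was used only in \eqref{mgf}. Write $Z(\V{e},S)=Z_++Z_-$, where $Z_+$ collects the terms with $i<j$ and $Z_-$ those with $i>j$. Each is a sum of independent variables. By the Cauchy--Schwarz inequality and the calculation in \eqref{mgf},
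\[
\big[E\exp\{tZ(\V{e},S)/2\}\big]^2\le E\exp(tZ_+)\,E\exp(tZ_-)\le\exp\{-(\kappa b-1)|S|\},
\]
since each of the $|S|$ diagonal terms $P_{c_ic_i}\{\exp(tv_{c_ie_i})-1\}$ now missing from the exponent is at least $-1$. The rest of the proof applies with $t/2$, $\kappa/2$ and $(C+1)/2$ in place of $t$, $\kappa$ and $C$. \qed

\end{document}
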